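\documentclass[twoside,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\def\cM{\mathcal{M}}
\def\bZ{\mathbf{Z}}
\def\bz{\mathbf{z}}
\def\bx{\mathbf{x}}
\def\bbR{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{On the Asymptotic Normality of the Greedy Crossmatch Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The crossmatch test of \citet{rosenbaum} remains exactly distribution-free when the pooled sample is matched greedily. We prove that the resulting statistic, centered at its mean, is asymptotically normal under every fixed pair of densities on $\bbR^d$, for every fixed $d$, when the sample sizes are asymptotically proportional. No support, moment or smoothness condition is needed. The limiting variance is explicit, does not involve the dimension, and is positive unless the two distributions are mutually singular. The proof rests on a variance bound for bounded edge sums over the greedy matching of a Poisson process, which is uniform over all finite absolutely continuous intensities. The same method shows that the edge length in the stable matching of a homogeneous Poisson process has a tail of exact order $r^{-d}$, and it gives a central limit theorem for the length of the greedy matching of uniform points in a cube of dimension $d\ge3$.
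\end{abstract}

\section{Introduction}

A standard way of comparing two samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ in $\bbR^d$ is to build a proximity graph on the $t=m+n$ pooled observations and count the edges that join an $X$ to a $Y$. \citet{fr} use the minimum spanning tree and \citet{schilling} uses a nearest-neighbor graph. The crossmatch test of \citet{rosenbaum} uses a matching, and as a result its null distribution is known exactly and depends only on $m$ and $n$. Rosenbaum takes the matching of least total length. A cheaper choice with the same null distribution is the {\em greedy matching}, which repeatedly pairs off the two closest remaining points.

\citet{ap}, building on \citet{hp}, proved a law of large numbers for the crossmatch statistic and deduced that the test is consistent. Their result covers the greedy matching when the distributions have compact support. The next question is how the statistic fluctuates under an alternative. This is what one needs in order to approximate the power of the test, or to attach a standard error to the statistic when it serves as a measure of discrepancy.

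For nearest-neighbor statistics, where each edge is determined locally, limit laws under alternatives are available; see for example \citep{linhan,huangsen}. \citet{bhattacharya} gives a general central limit theorem, with Poisson sample sizes, for graphs that stabilize exponentially fast and densities with a common compact convex support. That theorem has not been applied to matchings, and the greedy matching does not stabilize exponentially fast, since its typical edge length has infinite $d$th moment in the large-sample limit \citep{hpps}. For the optimal matching, \citet{mukherjee} prove asymptotic normality after centering at the conditional mean given the pooled sample. This centering is random and contains the fluctuations of the matching itself. We know of no published unconditional limit law for a crossmatch statistic under fixed alternatives.

In this paper we obtain such a law for the greedy crossmatch statistic (Theorem~\ref{thm:clt}). It holds for arbitrary fixed densities, in any fixed dimension, and for nonrandom sample sizes with $m/t\to p\in(0,1)$. The limit is nondegenerate unless the distributions are mutually singular. We do not treat the optimal matching.

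The main work is a general variance bound (Theorem~\ref{thm:var}): for a Poisson process with any absolutely continuous intensity of total mass $t$, every sum of weights in $[-1,1]$ over the greedy edges has variance at most $C_d\,t$. Its proof starts from two observations. The first is that the nearest-neighbor chain algorithm uncovers the matching in such a way that what remains is again a Poisson process. (The algorithm comes from hierarchical clustering \citep{murtagh} and was used to compute stable matchings by \citet{egm}.) The second is that, as a consequence, any region is at least as likely to contain an even number of unmatched points as an odd number, at every stage of the greedy procedure. This parity inequality limits the spread of a perturbation at all scales, whatever the density.

These tools also answer two questions about the matching itself. For a homogeneous Poisson process, the greedy matching is known as the stable, or mutual nearest-neighbor, matching \citep{hm,dl}. \citet{hpps} showed that its typical edge length $\ell$ satisfies $\P(\ell>r)\le Cr^{-d}$ and $\E\ell^d=\infty$. We prove the corresponding lower bound $\P(\ell>r)\ge cr^{-d}$ for $r\ge1$ (Theorem~\ref{thm:tail}). \citet{ads} proved a law of large numbers for the total length of the greedy matching. We prove a central limit theorem for uniform points in a cube when $d\ge3$ (Theorem~\ref{thm:length}).

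\section{Setting}

The observations are independent. The $X_i$ have Lebesgue density $f$ and the $Y_j$ have Lebesgue density $g$, and $\bZ$ denotes the pooled sample. We keep $d\ge1$, $f$ and $g$ fixed, and let $t\to\infty$ with
\begin{equation}\label{regime}
m/t\to p\in(0,1).
\end{equation}
Balls $B(x,r)$ are closed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

A finite set $\bz\subset\bbR^d$ is {\em generic} if its pairwise distances are distinct. We write $\cM(\bz)$ for its greedy matching and $|e|$ for the length of an edge $e$. The statistic of interest is
\[
\chi=\#\{e\in\cM(\bZ): e \text{ joins an $X$ to a $Y$}\}.
\]
(\citet{ap} count each such edge twice.)

It helps to think of distance as time: at time $s$, two points at distance $s$ are matched if both are still unmatched. Let $\bz[s]$ be the set of {\em survivors} at time $s$, meaning the points not covered by an edge of length at most $s$. Survivors are $s$-separated, in the sense that their mutual distances exceed $s$. Hence
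\begin{equation}\label{packing}
|\bz[s]\cap B(x,Ks)|\le(2K+1)^d.
\end{equation}
The greedy matching is the only {\em stable} matching of $\bz$, that is, the only one in which no two points are both closer to each other than to their partners. (An unmatched point is at infinite distance from its partner.) Indeed, a stable matching must contain the closest pair, and one continues by induction. Two consequences will be used repeatedly. Mutual nearest neighbors are matched to each other, and deleting a matched pair leaves all other edges unchanged.

A Poisson process on $\bbR^d$ is {\em admissible} if its intensity measure is finite and absolutely continuous. Its union with a fixed generic set is almost surely generic. We refer to \citep{lp} for the Mecke equation and other standard facts about Poisson processes.

\section{A variance bound for general edge sums}

For a Borel function $w$ of unordered pairs of points, define the {\em edge sum}
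\[
W(\bz)=\sum_{e\in\cM(\bz)}w(e).
\]

\begin{thm}\label{thm:var}
Let $\Pi$ be an admissible Poisson process with $\E|\Pi|=t$. Let $|w|\le1$ and let $\delta\in(0,1/2]$ be such that
\begin{equation}\label{delta}
\E\sum_{e\in\cM(\Pi)}|w(e)|\le\delta t.
\end{equation}
Then $\Var W(\Pi)\le C\,t\,\delta\log^{d+1}(1/\delta)$, where $C$ depends only on $d$. In particular, since \eqref{delta} always holds with $\delta=1/2$, we have $\Var W(\Pi)\le Ct$.
\end{thm}

\begin{rem}
A single point can affect every edge. For points on a line with increasing gaps, deleting the first one changes the entire matching. What we show is that the effect of a point on the {\em expectation} of $W$ is bounded.
\end{rem}

The proof occupies Sections~\ref{sec:parity}--\ref{sec:proofvar}. Section~\ref{sec:fixed} transfers the bound to the pooled sample.

\subsection{A parity inequality}\label{sec:parity}

We uncover $\Pi$ by successive searches. In a search we choose, based on what has been seen so far, a Borel region and a finite set of centers. We scan the region in order of increasing distance to the centers, until we meet an unrevealed point or reach a prescribed distance, possibly infinite. By the strong Markov property of the Poisson process, the unrevealed points after a search are conditionally Poisson, with the original intensity restricted to the set not yet scanned. The same is then true after any finite sequence of searches that is stopped on the basis of what has been seen. Thus {\em the unrevealed points always form, conditionally, an admissible Poisson process}.

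Suppose that a point $z$ has just been revealed, and let $V$ consist of $z$ and the unrevealed points. To {\em resolve $z$ at level $s$}, keep a stack $z_1,\dots,z_j$, which initially holds only $z_1=z$, and repeat the following step. Search around $z_j$ up to distance $\|z_j-z_{j-1}\|$, or up to distance $s$ if $j=1$.
\begin{itemize}
\item If a point is found, add it to the stack.
\item If none is found and $j\ge2$, discard $z_{j-1}$ and $z_j$. Stop if the stack is now empty.
\item If none is found and $j=1$, stop and declare that $z$ survives.
\end{itemize}
The links of the stack have decreasing lengths, all at most $s$. Also, each $z_{i+1}$ is the nearest neighbor of $z_i$ among the points of $V$ not yet discarded. This property is preserved at each step, because it implies
\[
\|z_j-z_i\|\ge\|z_{i+1}-z_i\|\ge\|z_j-z_{j-1}\|,\qquad i<j,
\]
so that no point of the stack is closer to $z_j$ than $z_{j-1}$ is. For the same reason, each discarded pair consists of mutual nearest neighbors when it is discarded. It is therefore an edge of $\cM(V)$ of length at most $s$. Let $U$ be the set of unrevealed points at the end. If $z$ is discarded, then $V[s]=U[s]$. If $z$ survives, then $U\cap B(z,s)=\emptyset$ and $V[s]=U[s]\cup\{z\}$.

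\begin{lem}\label{lem:parity}
Let $\Pi$ be admissible and $s>0$. For every Borel set $A$,
\begin{equation}\label{parity}
\E(-1)^{|\Pi[s]\cap A|}\ge0.
\end{equation}
Consequently, for all $x\in\bbR^d$ and $K\ge1$,
\begin{equation}\label{void}
\P\big(\Pi[s]\cap B(x,Ks)=\emptyset\big)\ge\exp(-CK^d).
\end{equation}
\end{lem}

\begin{proof}
Scan the complement of $A$ outward from the origin, pausing to resolve at level $s$ each point that the scan meets. Only these points can be declared survivors, and they lie outside $A$. At the end, the set $U$ of unrevealed points lies in $A$, so that $\Pi[s]\cap A=U[s]$. Now $|U[s]|$ has the parity of $|U|$, which is conditionally Poisson. A Poisson variable $N$ with mean $a$ has $\E(-1)^N=e^{-2a}$, and \eqref{parity} follows.

Partition $B(x,Ks)$ into $k\le CK^d$ Borel sets of diameter at most $s$, and let $n_i\in\{0,1\}$ be the number of survivors in the $i$th set. The indicator of the event in \eqref{void} is
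\[
\prod_{i=1}^k\frac{1+(-1)^{n_i}}2=2^{-k}\sum_{I\subset\{1,\dots,k\}}(-1)^{\sum_{i\in I}n_i}.
\]
Every term of the sum has nonnegative expectation by \eqref{parity}, and the term $I=\emptyset$ equals 1.
\end{proof}

\subsection{The spread of a perturbation}

Let $\bx^+$ and $\bx^-$ be disjoint finite sets with generic union, and let $\Pi$ be admissible. We compare the matchings of $\bz^+=\Pi\cup\bx^+$ and $\bz^-=\Pi\cup\bx^-$. The bounds below do not depend on the intensity of $\Pi$ or on the number of points in $\bx^\pm$.

The points of $F_s^+=\bz^+[s]\setminus\bz^-[s]$ and $F_s^-=\bz^-[s]\setminus\bz^+[s]$ are the positive and negative {\em defects} at time $s$, and we set $F_s=F_s^+\cup F_s^-$. An edge between two common survivors is formed in both configurations and does not change the defects. Any other edge of length $s$ produces one of two {\em events} at time $s$.
\begin{itemize}
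\item An {\em annihilation}: two defects of the same sign are matched and disappear.
\item A {\em jump}: a defect $x$ is matched to a common survivor $z$, which becomes a defect of the opposite sign. We regard this as one defect moving from $x$ to $z$, a distance $s$.
\end{itemize}
Events correspond one-to-one to the edges of $\cM(\bz^+)\triangle\cM(\bz^-)$. The parity of $|F_s|$ is constant.

We observe the defects at a sequence of {\em checkpoints}. The first is time 0. At each checkpoint we choose a deadline, possibly infinite, and the next checkpoint is the earlier of that deadline and the next event.

\begin{lem}\label{lem:restart}
The process $\Pi$ can be explored so that the following holds at each finite checkpoint $s$. The history of the defects up to time $s$ is known, the set $U$ of unrevealed points has no point within distance $s$ of $F_s$, and
\[
\bz^\pm[u]=(U\cup F_s^\pm)[u]\quad\text{for all }u\ge s.
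\]
In particular, given what has been seen, the defects evolve after time $s$ as they would with $(\Pi,\bx^\pm)$ replaced by $(U,F_s^\pm)$, where $U$ is admissible. Every later jump lands in $U[s]$.
\end{lem}

\begin{proof}
The claim holds at time 0 with $U=\Pi$. Assume that it holds at a checkpoint $s$. If $F_s$ is empty, nothing more happens. Otherwise let $b$ be the smaller of the deadline and the least distance between two defects of the same sign, and scan around $F_s$ up to distance $b$.

Suppose that the scan meets a point $z$, at distance $u<b$ from the nearest defect $x$. Resolve $z$ at level $u$. The points of $U$ not yet discarded are at distance at least $u$ from $F_s$. Hence each pair discarded in the process still consists of mutual nearest neighbors when $F_s^+$ or $F_s^-$ is added. It is an edge of both matchings, and deleting it does not change the survivors from time $u$ on.

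If $z$ is discarded, resume the scan. If $z$ survives, consider what remains of the two configurations. No defect has a point of its own configuration at distance less than $u$, and $x$ and $z$ are mutual nearest neighbors in the configuration that contains $x$. The next event is therefore the jump from $x$ to $z$ at time $u$. Deleting the edge $\{x,z\}$ from that configuration gives the claim at time $u$, since no unrevealed point is within distance $u$ of $F_s\cup\{z\}$.

If the scan reaches $b$, no jump occurs before time $b$. When $b$ is finite, the claim holds at time $b$ once the annihilated pair, if any, is deleted. Finally, the common survivors at a checkpoint $s$ are the points of $U[s]$, which gives the last assertion.
\end{proof}

\begin{lem}\label{lem:range}
Let $r>0$ and $K,L\ge1$.
\begin{enumerate}
\item[(a)] If every point of $\bx^+\cup\bx^-$ is at distance at least $Kr$ from $y$, the probability that a defect visits $B(y,Kr/2)$ by time $r$ is at most $Ce^{-cK}$.
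\item[(b)] If $\bx^+\cup\bx^-\subset B(x,Lr)$, the probability that a defect leaves $B(x,(L+K)r)$ by time $r$ is at most $CL^de^{-cK}$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider a defect located at $z$ at a checkpoint $u\in[s,2s]$, where $s>0$. By Lemma~\ref{lem:restart}, it can jump again by time $2s$ only if $U[u]$ meets $B(z,2u)$. By \eqref{void}, this has conditional probability at most $e^{-c}$. We apply this at time $s$ and at the successive jump times of that defect. Given the exploration up to time $s$, we obtain
\begin{equation}\label{speed}
\P\big(\text{a given defect jumps at least $k$ times during }(s,2s]\big)\le e^{-ck}.
\end{equation}

(a) For $j\ge0$, let $s_j=2^{-j}r$ and $r_j=Kr\big(1-\frac12(3/4)^j\big)$. On the event in question, there is a largest $j$ such that a defect visits $B(y,r_j)$ by time $s_j$, because no jump occurs at sufficiently small times. For this $j$, some defect lies at a point $z\notin B(y,r_{j+1})$ at time $s_{j+1}$ and reaches $B(y,r_j)$ by time $s_j$. That takes at least $(\|z-y\|-r_j)/s_j$ jumps. The defects at time $s_{j+1}$ form two $s_{j+1}$-separated sets, and $(r_{j+1}-r_j)/s_j=K(3/2)^j/8$. Summing \eqref{speed} over these defects, with the help of \eqref{packing}, bounds the probability for a given $j$ by
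\[
C(K2^j)^d\exp\big(-cK(3/2)^j\big).
\]
The sum over $j$ is at most $Ce^{-cK}$.

(b) We may assume $K\ge2$. Cover the complement of $B(x,(L+K)r)$ by the balls $B(y,r)$, where $y$ ranges over a maximal $r$-separated subset of that complement. Apply (a) to each $y$, with $\|y-x\|/r-L$ in place of $K$, and sum.
\end{proof}

An even number of defects causes only a bounded number of changes over all larger scales combined.

\begin{lem}\label{lem:even}
Suppose that $\bx^+\cup\bx^-\subset B(x,Lr)$ with $L\ge1$, and that $|\bx^+|+|\bx^-|$ is even. Let $N$ be the number of edges of $\cM(\bz^+)\triangle\cM(\bz^-)$ longer than $r$. Then $(\E N^q)^{1/q}\le C_qL^d$ for every $q\ge1$, where $C_q$ depends only on $d$ and $q$.
\end{lem}

\begin{proof}
First run the process to time $Lr$. Let $G_0\ge1$ be the least number such that the defects have stayed in $B(x,G_0Lr)$. By Lemma~\ref{lem:range}(b), $\P(G_0>k)\le Ce^{-ck}$. By \eqref{packing}, the number of events during $(r,Lr]$ is at most $2(2LG_0+1)^d$.

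We divide the remaining time into cycles. Suppose that cycle $i\ge1$ starts at time $s$, and set $K_i=\max(1,\diam(F_s)/s)$. The cycle has two phases. In the first we run the process to time $K_is$, and in the second we run it until the next event. We stop for good if no defect is left or if there is no next event.

Fix a point $x_i\in F_s$. Let $G_i\ge1$ be the least number such that the defects stay in $B(x_i,G_iK_is)$ during the first phase. By Lemmas~\ref{lem:restart} and~\ref{lem:range}(b), $\P(G_i>k)\le Ce^{-ck}$ conditionally on the past. The second phase involves at most one jump, whose length is the time at which the cycle ends. Hence $K_{i+1}\le2G_i+1$, and this also holds for $i=0$. By \eqref{packing}, the number $N_i$ of events in cycle $i$ satisfies
\[
N_i\le1+2(2K_iG_i+1)^d\le C(G_{i-1}G_i)^d.
\]
We set $N_i=0$ if the cycle does not take place. The moments of $N_i$ are then bounded uniformly in $i$.

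Call a cycle {\em quiet} if no jump occurs in its first phase. This is the case if $U[s]$ misses $B(x_i,2K_is)$, which by \eqref{void} has conditional probability at least $\exp(-CK_i^d)$. After a quiet first phase, the remaining defects form a set of diameter at most $K_is$, so there is at most one of each sign. Their number is even, so either none remains or one of each sign remains. In the latter case the next event, if there is one, is a jump. It leaves exactly two defects, of the same sign, with $K_{i+1}\le2$. If the following cycle is also quiet, they annihilate. So two consecutive quiet cycles end the process.

Choose $k_0=k_0(d)$ such that $G_i\le k_0$ with conditional probability at least $1/2$. From the start of any cycle, the process ends within three cycles with conditional probability at least $\frac12\exp(-C(2k_0+1)^d)\exp(-C2^d)$. The number $J$ of cycles thus satisfies $\P(J\ge i)\le Ce^{-ci}$. By the Minkowski and Cauchy--Schwarz inequalities,
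\[
\Big\|\sum_{i\ge1}N_i\Big\|_q\le\sum_{i\ge1}\|N_i\|_{2q}\,\P(J\ge i)^{1/(2q)}\le C_q.\qedhere
\]
\end{proof}

A single defect never disappears, and it may change arbitrarily many edges. These changes nevertheless cancel on average.

\begin{prp}\label{prp:influence}
Let $\Pi$ be admissible and $|w|\le1$.
\begin{enumerate}
\item[(a)] For every $x\in\bbR^d$, we have $|\E W(\Pi\cup\{x\})-\E W(\Pi)|\le C$.
\item[(b)] If $w$ vanishes on edges of length at most $r$, then $|\E W(\Pi\cup\bx)-\E W(\Pi)|\le CL^d$ for every generic finite set $\bx$ contained in a ball of radius $Lr$, where $L\ge1$.
\end{enumerate}
\end{prp}

\begin{proof}
(a) Write $\Delta(\bz)=W(\bz\cup\{x\})-W(\bz)$, and note that $\Delta(\emptyset)=0$. For $y\in\bbR^d$, let $V_y=\Pi\setminus B(x,\|y-x\|)$. List the points $y_1,y_2,\dots$ of $\Pi$ by increasing distance to $x$. Telescoping gives
\[
\Delta(\Pi)=\sum_j(-1)^{j-1}\big[\Delta(V_{y_j}\cup\{y_j\})+\Delta(V_{y_j})\big].
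\]
Let $\mu$ be the intensity of $\Pi$. The Mecke equation, together with the independence of $\Pi$ inside and outside a ball, yields
\begin{equation}\label{mecke}
\E\Delta(\Pi)=\int e^{-2\mu(B(x,\|y-x\|))}\,\kappa(y)\,\mu({\rm d}y),
\end{equation}
where
\[
\kappa(y)=\E\big[W(V_y\cup\{x,y\})-W(V_y\cup\{y\})+W(V_y\cup\{x\})-W(V_y)\big].
\]
Let $u=\|y-x\|$. In these configurations no point is at distance less than $u$ from $x$, so the edges shorter than $u$ cancel between the first two terms and between the last two. The edge $\{x,y\}$ contributes at most 1. For the edges longer than $u$, we pair the first term with the fourth and the second with the third, and apply Lemma~\ref{lem:even} to each pair. This gives $|\kappa|\le C$. The exponential in \eqref{mecke} has integral $\int_0^{\mu(\bbR^d)}e^{-2a}{\rm d}a\le1/2$, and (a) follows.

(b) If $|\bx|$ is even, apply Lemma~\ref{lem:even} with $\bx^+=\bx$ and $\bx^-=\emptyset$. If $|\bx|$ is odd, take for $\bx^-$ one further point of the ball in generic position, and then use (a).
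\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}\label{sec:proofvar}

For each integer $k$, partition $\bbR^d$ into a grid of cubes of diameter $2^k$, the cubes of level $k$. Assign each edge with $2^{k-1}<|e|\le2^k$ to the cube of level $k$ that contains its lexicographically first endpoint. Let $W_Q$ be the part of $W$ coming from the edges assigned to $Q$. By \eqref{packing}, $|W_Q|\le C$. Let $W_k$ be the sum of the $W_Q$ of level $k$, and set $\overline W_k=W_k+2\sum_{l>k}W_l$. Since $\sum_Q|W_Q|\le|\Pi|$, we may expand
\begin{equation}\label{expand}
\Var W(\Pi)=\sum_k\ \sum_{Q\text{ of level }k}\Cov(W_Q,\overline W_k).
\end{equation}

Fix a cube $Q$ with level $k$ and center $y$, and let $r=2^k$. For $j\ge0$, let $\E_j$ denote conditional expectation given $\Pi\cap B(y,jr)$. The weight defining $\overline W_k$ is bounded by 2 and vanishes on edges of length at most $r/2$. Proposition~\ref{prp:influence}(b), applied to the part of $\Pi$ outside the ball, therefore shows that
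\[
|\E_{j+1}\overline W_k-\E\overline W_k|\le C(j+1)^d\quad\text{almost surely}.
\]
Writing $W_Q-\E W_Q=\sum_{j\ge0}(\E_{j+1}W_Q-\E_jW_Q)$, we get
\begin{equation}\label{cov}
|\Cov(W_Q,\overline W_k)|\le C\sum_{j\ge0}(j+1)^d\alpha_j(Q),\qquad\alpha_j(Q):=\E|W_Q-\E_jW_Q|.
\end{equation}
We claim that, summing over the cubes of all levels,
\begin{equation}\label{alpha}
\sum_Q\alpha_j(Q)\le Ct\min(\delta,e^{-cj}).
\end{equation}
The theorem follows from \eqref{expand}--\eqref{alpha}, because $\sum_j(j+1)^d\min(\delta,e^{-cj})\le C\delta\log^{d+1}(1/\delta)$.

The bound $\sum_Q\alpha_j(Q)\le2\delta t$ is immediate from \eqref{delta}, so it remains to prove the exponential bound for $j\ge10$. We have $\alpha_j(Q)\le C\P(D_j)$, where $D_j$ is the event that $W_Q(\Pi)\ne W_Q(\Pi\cap B(y,jr))$. To compare these two configurations, condition on $\bx^+=\Pi\setminus B(y,jr)$ and take $\bx^-=\emptyset$. On $D_j$, a defect visits $B(y,2r)$ by time $r$. Lemma~\ref{lem:range}(a) gives $\P(D_j)\le Ce^{-cj}$.

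We need a second bound in order to sum over $Q$. Let $E_Q$ be the event that $\Pi\cap B(y,10r)$ has diameter greater than $r$. The defect just mentioned moves through points of $\Pi$ by steps of length at most $r$. So on $D_j$, each of the disjoint annuli
\[
B(y,6r)\setminus B(y,2r)\quad\text{and}\quad B(y,10r)\setminus B(y,6r)
\]
contains two points of $\Pi$ at distance greater than $r$. By independence, $\P(D_j)\le\P(E_Q)^2$. The geometric mean of the two bounds gives $\alpha_j(Q)\le Ce^{-cj}\P(E_Q)$.

It now suffices to show that at most $C|\Pi|$ of the events $E_Q$ occur. Let $\mathcal N_k=\Pi$ when $k$ is so small that $\Pi$ is $2^k$-separated. For larger $k$, let $\mathcal N_k$ be a maximal $2^k$-separated subset of $\mathcal N_{k-1}$. Every point of $\Pi$ is within distance $2^{k+1}$ of $\mathcal N_k$. If $E_Q$ occurs and $Q$ has level $k$, then $B(y,11r)$ contains two distinct points of $\mathcal N_{k-2}$. They cannot both belong to $\mathcal N_{k+5}$, and we charge $Q$ to one that does not. A given point lies in $\mathcal N_{k-2}\setminus\mathcal N_{k+5}$ for at most seven values of $k$, and it is charged by at most $C$ cubes of each such level. This proves \eqref{alpha}. \qed

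\subsection{Fixed sample sizes}\label{sec:fixed}

\begin{prp}\label{prp:fixed}
Assume \eqref{regime}, and let $\Pi$ be a Poisson process with intensity $mf+ng$. There is a constant $C'$, depending only on $(d,f,g)$, such that the following holds for all large $t$. Whenever $|w|\le1$ and $\delta\in(0,1/2]$ satisfy \eqref{delta},
\[
\Var W(\bZ)\le C'\big(t\,\delta\log^{d+1}(1/\delta)+t^{1/4}\big).
\]
\end{prp}

\begin{proof}
Choose four distinct points: $a,a'$ in the support of the law of $X_1$, and $b,b'$ in the support of the law of $Y_1$. Take $\rho>0$ such that their mutual distances exceed $10\rho$. An edge of length at most $\rho$ cannot have an endpoint within $3\rho$ of $\{a,b\}$ and also one within $3\rho$ of $\{a',b'\}$. After splitting $w$ into two parts with disjoint supports, we may thus assume that $w$ vanishes on the edges of length at most $\rho$ having an endpoint within $3\rho$ of $\{a,b\}$.

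Let $D=B(a,\rho)\cup B(b,\rho)$, and let $\pi(\bz)\in\{0,1\}^2$ record the parities of the numbers of points of $\bz$ in these two balls. Define $h$ by
\[
h(\Pi\setminus D,\pi(\Pi))=\E\big[W(\Pi)\mid\Pi\setminus D,\pi(\Pi)\big]-\E W(\Pi).
\]
We first show that
\begin{equation}\label{approx}
\big\|W(\Pi)-\E W(\Pi)-h(\Pi\setminus D,\pi(\Pi))\big\|_{10}\le C\log^{2d}t.
\end{equation}
Form $\Pi'$ by resampling $\Pi$ in $B(a,\rho)$, conditionally on the parity there. Given the old and new configurations $\bx^+$ and $\bx^-$ in this ball, the rest is an admissible Poisson process. Put $L=\log^2t$ and $r=\rho/L$. By Lemma~\ref{lem:even}, the edges longer than $r$ contribute at most $CL^d$ to $\|W(\Pi)-W(\Pi')\|_{10}$. The other edges contribute only if a defect leaves $B(a,3\rho)$ by time $r$. By Lemma~\ref{lem:range}(b), the probability of this decays faster than any power of $t$, and the contribution is in any case at most $|\Pi|+|\Pi'|$. Hence $\|W(\Pi)-W(\Pi')\|_{10}\le CL^d$.

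The same bound holds when $\Pi'$ is resampled in $B(b,\rho)$ to form $\Pi''$. Since $\Pi$ and $\Pi''$ are conditionally independent copies given $\Pi\setminus D$ and $\pi(\Pi)$, Jensen's inequality gives \eqref{approx}.

View $\Pi$ as the union of independent Poisson processes with intensities $mf$ and $ng$. Then $\bZ$ has the law of $\Pi$ given that these have $m$ and $n$ points, an event of probability at least $e^{-2}(mn)^{-1/2}$. So \eqref{approx} implies
\[
\big\|W(\bZ)-\E W(\Pi)-h(\bZ\setminus D,\pi(\bZ))\big\|_2\le Ct^{1/10}\log^{2d}t\le Ct^{1/8}.
\]
A Poisson law with mean $\lambda$ has no atom larger than $\lambda^{-1/2}$. By Bayes' formula, the law of $\bZ\setminus D$ thus has density at most $e^2(\int_Df\int_Dg)^{-1/2}$ with respect to that of $\Pi\setminus D$. Moreover, $\pi(\Pi)$ is independent of $\Pi\setminus D$, and for large $t$ it takes each of its four values with probability at least $1/5$. Therefore
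\[
\E h(\bZ\setminus D,\pi(\bZ))^2\le C'\sum_{\iota\in\{0,1\}^2}\E h(\Pi\setminus D,\iota)^2\le5C'\Var W(\Pi).
\]
Theorem~\ref{thm:var} completes the proof.
\end{proof}

\section{Asymptotic normality under all (fixed) alternatives}

Define
\[
\phi=pf+(1-p)g,\qquad\eta=\frac{pf}{\phi},\qquad v=\eta(1-\eta),\qquad\av{h}=\int h\,\phi,
\]
with the convention $0/0=0$. Let $\phi_t,\eta_t,v_t$ be the same functions with $m/t$ in place of $p$, and set
\[
\theta_t=\int v_t\,\phi_t=\frac1t\int\frac{mn\,fg}{mf+ng}.
\]
Then $\theta_t\to\av v$, which is the functional of \citet{hp} up to normalization.

\begin{thm}\label{thm:clt}
Let $f$ and $g$ be any densities on $\bbR^d$, $d\ge1$. In the regime \eqref{regime}, the greedy crossmatch statistic satisfies $\E\chi/t\to\av v$, $\Var(\chi)/t\to\sigma^2$, and
\[
\frac{\chi-\E\chi}{\sqrt t}\to N(0,\sigma^2)\quad\text{in distribution},
\]
where
\begin{equation}\label{sigma}
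\sigma^2=\av v-\av{v^2}-\av v^2-\frac{\av{v\,(1-p-\eta)}^2}{p(1-p)}.
\end{equation}
Moreover $\sigma^2\ge2\av{v^2}$, so that $\sigma>0$ unless $fg=0$ almost everywhere.
\end{thm}

\begin{rem}
When $f=g$, formula \eqref{sigma} reduces to $2p^2(1-p)^2$, in agreement with \citet{rosenbaum}. When $f\ne g$, we have $\av v=p(1-p)-\av{(\eta-p)^2}<p(1-p)$. The test is therefore consistent without the compact support assumption of \citet{ap}.
\end{rem}

We need to know that $\eta_t$ varies little along most edges.

\begin{lem}\label{lem:short}
Let $\Xi_t$ be almost surely generic point processes with mean density $mf+ng$. Then
\[
\E\sum_{\{x,y\}\in\cM(\Xi_t)}|\eta_t(x)-\eta_t(y)|=o(t).
\]
\end{lem}

\begin{proof}
Fix $\eps>0$. Since $\eta_t\to\eta$ pointwise, there is a continuous, compactly supported $\tilde\eta:\bbR^d\to[0,1]$ with $\int|\eta_t-\tilde\eta|(f+g)\le\eps$ for large $t$. Each point lies in at most one edge, so replacing $\eta_t$ by $\tilde\eta$ changes the expectation by at most $\eps t$. Choose $s>0$ such that $|\tilde\eta(x)-\tilde\eta(y)|\le\eps$ when $\|x-y\|\le s$. The edges of length at most $s$ contribute at most $\eps t$. By \eqref{packing}, the number of longer edges with an endpoint in the support of $\tilde\eta$ is bounded independently of $t$.
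\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Define $R$ and $S$ by
\begin{equation}\label{decomp}
R=\sum_{\{x,y\}\in\cM(\bZ)}(\eta_t(x)-\eta_t(y))^2,\qquad\chi=t\theta_t+R+S.
\end{equation}
Lemma~\ref{lem:short}, applied to $\bZ$, gives $\E R=o(t)$. Applied to the Poisson process, it shows that the weight defining $R$ satisfies \eqref{delta} with $\delta\to0$. By Proposition~\ref{prp:fixed},
\[
\Var R=o(t).
\]
The three limits will therefore follow once we prove that, for each real $u$,
\begin{equation}\label{mgf}
\E e^{uS/\sqrt t}\to e^{u^2\sigma^2/2},
\end{equation}
since \eqref{mgf} implies convergence of the law and of all moments of $S/\sqrt t$. If $fg=0$ almost everywhere, then $\chi=R$ and $S=\sigma=0$. We assume from now on that $\av v>0$. In the rest of the proof, constants may depend on $u,p,f,g$.

{\em Independent labels.} Under $\P_*$, let $(Z_i,I_i)$, $1\le i\le t$, be IID, where $Z_i$ has density $\phi_t$ and $I_i$ is Bernoulli with parameter $\eta_t(Z_i)$ given $Z_i$. Points with label 1 play the role of the $X$'s. Put $T=\sum_iI_i-m$. Our two-sample model is $\P_*$ conditioned on $T=0$.

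Abbreviate $a_i=\eta_t(Z_i)$ and $b_i=v_t(Z_i)$. Given the positions, an edge $\{Z_i,Z_j\}$ has distinct labels with probability $b_i+b_j+(a_i-a_j)^2$. Hence $(S,T)=A+B+O(1)$, where
\begin{align*}
A&=\sum_{\{Z_i,Z_j\}\in\cM(\bZ)}\big(\IND{I_i\ne I_j}-b_i-b_j-(a_i-a_j)^2,\ I_i+I_j-a_i-a_j\big),\\
B&=\sum_{i=1}^t\big(b_i-\theta_t,\ a_i-m/t\big),
\end{align*}
and the bounded error comes from the unmatched point when $t$ is odd.

The terms of $B$ are independent, centered and bounded. So $B/\sqrt t$ is asymptotically normal, with the covariance matrix $\Sigma^B$ of $(v,\eta)$ under $\phi$. Given the positions, the terms of $A$ are also independent, centered and bounded, and the covariance matrix of each is a polynomial in $(a_i,a_j)$. Up to an error $O(|a_i-a_j|)$, it equals the average of its values at $(a_i,a_i)$ and $(a_j,a_j)$. By Lemma~\ref{lem:short} and the law of large numbers, the conditional covariance of $A/\sqrt t$ converges in probability to
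\[
\Sigma^A=\begin{pmatrix}\av{v(1-2v)}&\av{v(1-2\eta)}\\ \av{v(1-2\eta)}&\av v\end{pmatrix}.
\]
The conditional characteristic function of $A/\sqrt t$ thus converges in probability to that of $N(0,\Sigma^A)$. As $B$ depends only on the positions, $(S,T)/\sqrt t$ converges under $\P_*$ to $N(0,\Sigma)$ with $\Sigma=\Sigma^A+\Sigma^B$. Explicitly,
\[
\Sigma_{11}=\av v-\av{v^2}-\av v^2,\qquad\Sigma_{12}=\av{v(1-p-\eta)},\qquad\Sigma_{22}=p(1-p).
\]
We see that $\sigma^2=\Sigma_{11}-\Sigma_{12}^2/\Sigma_{22}$, which is the minimum over $\lambda$ of $(1,\lambda)\Sigma(1,\lambda)^\top$. Dropping $\Sigma^B$ and minimizing inside the integral gives
\[
\sigma^2\ge\av{v(1-2v)-v(1-2\eta)^2}=2\av{v^2}.
\]

{\em Conditioning on $T=0$.} We use the classical Fourier method for conditional limit theorems \citep{holst}. Let $\psi_t(\zeta)=\E_*\exp\big((uS+{\rm i}\zeta T)/\sqrt t\big)$, so that
\begin{equation}\label{fourier}
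2\pi\sqrt t\ \E_*\big[e^{uS/\sqrt t}\,\IND{T=0}\big]=\int_{-\pi\sqrt t}^{\pi\sqrt t}\psi_t(\zeta)\,{\rm d}\zeta.
\end{equation}
Hoeffding's lemma, applied to $A$ given the positions and then to $B$, shows that $\E_*e^{2uS/\sqrt t}\le C$. By uniform integrability,
\[
\psi_t(\zeta)\to\exp\big(\tfrac12u^2\Sigma_{11}+{\rm i}u\zeta\Sigma_{12}-\tfrac12\zeta^2\Sigma_{22}\big).
\]

To dominate $\psi_t$, select in each edge an endpoint with the larger value of $b_i$, and let $\mathcal I$ be the set of selected indices. Condition on the positions and on the labels outside $\mathcal I$. Then $S$ is an affine function of the labels in $\mathcal I$, with coefficients $\pm1$. After tilting by $e^{uS/\sqrt t}$, these labels are still independent Bernoulli variables, and their variances are at least $e^{-|u|}b_i$. The characteristic function of a Bernoulli variable with variance $b$ has modulus at most $\exp(-2b\omega^2/\pi^2)$ at any $\omega\in[-\pi,\pi]$. Therefore
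\[
|\psi_t(\zeta)|\le\E_*\Big[e^{uS/\sqrt t}\exp\Big(-\frac{c\zeta^2}t\sum_{i\in\mathcal I}b_i\Big)\Big],\qquad|\zeta|\le\pi\sqrt t.
\]
We have $\sum_{i\in\mathcal I}b_i\ge\frac12\sum_{i\le t}b_i-1$. By Hoeffding's inequality, for large $t$ this is at least $t\av v/4$ outside an event of probability at most $e^{-ct}$. The Cauchy--Schwarz inequality now gives $|\psi_t(\zeta)|\le Ce^{-c\zeta^2}+Ce^{-ct}$ on the range of integration. So the right-hand side of \eqref{fourier} converges to $\sqrt{2\pi/\Sigma_{22}}\,e^{u^2\sigma^2/2}$. Dividing by the same expression at $u=0$ proves \eqref{mgf}.
\end{proof}

The proof shows that $\E\chi=t\theta_t+\E R+o(\sqrt t)$. With enough smoothness relative to the dimension, the bias $\E R$ is negligible, and we obtain a confidence interval that involves no tuning parameter.

\begin{cor}
Assume \eqref{regime}. Suppose that $\{f+g>0\}$ is bounded, that $f/(f+g)$ is H\"older continuous on this set with exponent $\beta\in(d/4,1]$ (which requires $d\le3$), and that $fg$ is not zero almost everywhere. Let $\hat\theta=\chi/t$. Then $\sqrt t\,(\hat\theta-\theta_t)\to N(0,\sigma^2)$ in distribution. If $z$ is the $1-\alpha/2$ quantile of the standard normal law, the interval
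\[
\hat\theta\pm z\sqrt{\hat\theta(1-2\hat\theta)/t}
\]
covers $\theta_t$ with limiting probability at least $1-\alpha$.
\end{cor}

\begin{proof}
The functions $\eta_t$ are uniformly Lipschitz functions of $f/(f+g)$, so $R$ is at most a constant times $\sum_e|e|^{2\beta}$. Edge lengths are bounded, and by \eqref{packing} the number of edges longer than $s$ is $O(\min(t,s^{-d}))$. Integrating over $s$ gives the deterministic bound $R=O(t^{1-2\beta/d}+\log t)=o(\sqrt t)$. The first claim follows. For the second, $\av{v^2}\ge\av v^2$ implies $\sigma^2\le\av v(1-2\av v)$, and $\hat\theta\to\av v$ in probability.
\end{proof}

\section{Edge lengths of the greedy matching}

We will use descending chains, as in \citep{hm,dl,hpps}. An increasing (resp.\ decreasing) {\em $r$-chain} is a sequence of distinct points whose successive distances increase (resp.\ decrease) and are at most $r$. For a Poisson process or an IID sample with mean density at most $\lambda$, the expected number of such chains with $k$ steps, starting at a given location, is at most
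\begin{equation}\label{chains}
(\lambda\omega_dr^d)^k/k!,
\end{equation}
where $\omega_d$ is the volume of the unit ball. In a homogeneous Poisson process, the $r$-chains that start in a bounded set therefore stay in a bounded set, almost surely.

Suppose now that two configurations agree in a ball $B$, and that an edge of length at most $r$ at a point $z\in B$ belongs to only one of their stable matchings. Leave $z$ along the shorter of its two edges, and then follow the two matchings alternately. By stability, the path continues with ever shorter edges for as long as it stays in $B$. Hence there is a decreasing $r$-chain in $B$ from $z$ to within distance $r$ of the complement of $B$. We refer to this fact as {\em locality}.

\subsection{The tail of a typical edge}

A Poisson process of unit intensity on $\bbR^d$ almost surely has a unique stable matching \citep{hpps}. Let $\ell$ be the distance from a typical point to its partner. By definition, $\P(\ell>r)$ is the intensity of the survivors at time $r$.

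\begin{thm}\label{thm:tail}
For every $d\ge1$ and $r\ge1$, we have $c\,r^{-d}\le\P(\ell>r)\le C\,r^{-d}$.
\end{thm}

The upper bound is due to \citet{hpps} and follows from \eqref{packing}. For $d=1$ the survivors follow a solvable coarsening model \citep{bdg}, so the interest of the lower bound lies in $d\ge2$.

\begin{proof}
Let $\Pi$ be the Poisson process. For $\rho>1$, let $\Pi^\rho=\Pi\cap B(0,\rho)$ and $V=\Pi^\rho\setminus B(0,1)$. Let $\xi$ be an independent uniform point of $B(0,1)$. The comparison of $V\cup\{\xi\}$ with $V$ has exactly one defect at all times. By Lemma~\ref{lem:range}(b), there is $K=K(d)$ such that this defect lies in $B(0,Kr)$ at time $r$ with probability at least $1/2$. On that event, one of the two configurations has a survivor in $B(0,Kr)$ at time $r$.

The two configurations are distributed as $\Pi^\rho$ conditioned to have one point, or no point, in $B(0,1)$. Both conditions have probability at least $c$. Hence
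\[
\P\big(\Pi^\rho[r]\cap B(0,Kr)\ne\emptyset\big)\ge c.
\]
By locality, $\Pi^\rho[r]$ and $\Pi[r]$ agree on $B(0,Kr)$ for all large $\rho$, almost surely. Letting $\rho\to\infty$, we get $\omega_d(Kr)^d\,\P(\ell>r)=\E|\Pi[r]\cap B(0,Kr)|\ge c$.
\end{proof}

\subsection{The total length}

\begin{thm}\label{thm:length}
Let $d\ge3$, and let $\Lambda_t$ be the total length of the greedy matching of $t$ independent uniform points in $[0,1]^d$. There is $\tau_d\in(0,\infty)$ such that $t^{2/d-1}\Var\Lambda_t\to\tau_d^2$ and
\[
t^{1/d-1/2}(\Lambda_t-\E\Lambda_t)\to N(0,\tau_d^2)\quad\text{in distribution}.
\]
\end{thm}

For the short edges we rely on Theorem~2.1 of \citet{py}, which we recall in the case of cubes. Let $H$ be a translation-invariant functional of finite sets, bounded by a polynomial in their cardinality and diameter. Let $\Delta(\bz)=H(\bz\cup\{0\})-H(\bz)$. Assume the following.
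\begin{enumerate}
\item[(i)] For a unit-intensity Poisson process $\Pi$, there is an almost surely finite $\rho$ such that $\Delta\big((\Pi\cap B(0,\rho))\cup\bx\big)$ is the same for all finite sets $\bx$ outside $B(0,\rho)$.
\item[(ii)] The fourth moment of $\Delta$, evaluated at $k$ independent uniform points in a cube $Q\ni0$, is bounded uniformly over $Q$ and over $k$ between $\frac12$ and $\frac32$ times the volume of $Q$.
\end{enumerate}
Then, for $t$ independent uniform points in a cube of volume $t$, $\Var(H)/t$ has a finite limit and $(H-\E H)/\sqrt t$ converges to the centered normal law with that variance.

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Dilate the sample by $t^{1/d}$. Let $H=t^{1/d}\Lambda_t$ be the new total length, and let $H_r$ be the total length of the edges of length at most $r$. On nongeneric sets we break ties lexicographically.

Inserting the origin creates a single defect, whose path up to time $r$ is an increasing $r$-chain. The change in $H_r$ is the alternating sum of the steps of this path. Thus \eqref{chains} gives (ii) for $H_r$. For (i), choose $\rho_1$ such that the increasing $r$-chains of $\Pi\cup\{0\}$ from the origin stay in $B(0,\rho_1)$. Then choose $\rho_2\ge\rho_1$ such that the decreasing $r$-chains starting in that ball stay in $B(0,\rho_2)$. By locality, $\rho=\rho_2+2r$ works. So $H_r$ satisfies the central limit theorem, with some limiting variance $\tau^2(r)$.

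Take $r=2^{k_0}$ with $k_0$ large. Then $H-H_r=\sum_{k>k_0}2^kW^{(k)}$, where $W^{(k)}$ is the edge sum with weight $2^{-k}|e|\,\IND{2^{k-1}<|e|\le2^k}$ in the dilated units. Only the indices with $2^k\le Ct^{1/d}$ occur. For these, \eqref{packing} shows that \eqref{delta} holds with $\delta=C2^{-kd}$. We apply Proposition~\ref{prp:fixed} to the undilated sample, with $f=g$ uniform and $m=\lfloor t/2\rfloor$, and obtain
\[
\sqrt{\Var(H-H_r)/t}\le C\sum_{k>k_0}2^{k(1-d/2)}k^{(d+1)/2}+Ct^{1/d+1/8-1/2}.
\]
Since $d\ge3$, the last term vanishes as $t\to\infty$, and the sum vanishes as $k_0\to\infty$. It follows that $\tau(2^{k_0})$ converges to a finite limit $\tau_d$, that $\Var(H)/t\to\tau_d^2$, and that $(H-\E H)/\sqrt t\to N(0,\tau_d^2)$ in distribution.

It remains to see that $\tau_d>0$. Place $\lfloor t^{1/d}\rfloor^d$ disjoint unit cubes in the dilated cube. Call one of them good if it contains exactly two sample points, both within distance $1/8$ of its center. These two points are mutual nearest neighbors, so they are matched and have no effect on the other edges. Given which cubes are good and the points outside the good cubes, the lengths of these pairs are IID with positive variance. The expected number of good cubes is at least $ct$ for large $t$, and so $\Var H\ge ct$.
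\end{proof}

\begin{thebibliography}{99}

\bibitem[Arias-Castro and Pelletier(2016)]{ap}
Arias-Castro, E. and B. Pelletier (2016). On the consistency of the crossmatch test. {\em J. Statist. Plann. Inference\/} 171, 184--190. arXiv:1509.05790.

\bibitem[Avis et~al.(1988)]{ads}
Avis, D., B. Davis, and J.~M. Steele (1988). Probabilistic analysis of a greedy heuristic for Euclidean matching. {\em Probab. Engrg. Inform. Sci.\/} 2, 143--156.

\bibitem[Bhattacharya(2020)]{bhattacharya}
Bhattacharya, B.~B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. {\em Ann. Statist.\/} 48, 2879--2903. arXiv:1512.00384.

\bibitem[Bray et~al.(1994)]{bdg}
Bray, A.~J., B. Derrida, and C. Godr\`eche (1994). Non-trivial algebraic decay in a soluble model of coarsening. {\em Europhys. Lett.\/} 27, 175--180.

\bibitem[Daley and Last(2005)]{dl}
Daley, D.~J. and G. Last (2005). Descending chains, the lilypond model, and mutual-nearest-neighbour matching. {\em Adv. in Appl. Probab.\/} 37, 604--628.

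\bibitem[Eppstein et~al.(2017)]{egm}
Eppstein, D., M.~T. Goodrich, and N. Mamano (2017). Algorithms for stable matching and clustering in a grid. In {\em Combinatorial Image Analysis (IWCIA 2017)}. Springer.

\bibitem[Friedman and Rafsky(1979)]{fr}
Friedman, J.~H. and L.~C. Rafsky (1979). Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. {\em Ann. Statist.\/} 7, 697--717.

\bibitem[H\"aggstr\"om and Meester(1996)]{hm}
H\"aggstr\"om, O. and R. Meester (1996). Nearest neighbor and hard sphere models in continuum percolation. {\em Random Structures Algorithms\/} 9, 295--315.

\bibitem[Henze and Penrose(1999)]{hp}
Henze, N. and M.~D. Penrose (1999). On the multivariate runs test. {\em Ann. Statist.\/} 27, 290--298.

\bibitem[Holroyd et~al.(2009)]{hpps}
Holroyd, A.~E., R. Pemantle, Y. Peres, and O. Schramm (2009). Poisson matching. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.\/} 45, 266--287.

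\bibitem[Holst(1979)]{holst}
Holst, L. (1979). Two conditional limit theorems with applications. {\em Ann. Statist.\/} 7, 551--557.

\bibitem[Huang and Sen(2024)]{huangsen}
Huang, Z. and B. Sen (2024). A kernel measure of dissimilarity between $M$ distributions. {\em J. Amer. Statist. Assoc.\/} 119.

\bibitem[Last and Penrose(2017)]{lp}
Last, G. and M. Penrose (2017). {\em Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Lin and Han(2022)]{linhan}
Lin, Z. and F. Han (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

\bibitem[Mukherjee et~al.(2022)]{mukherjee}
Mukherjee, S., D. Agarwal, N.~R. Zhang, and B.~B. Bhattacharya (2022). Distribution-free multisample tests based on optimal matchings with applications to single cell genomics. {\em J. Amer. Statist. Assoc.\/} 117, 627--638. arXiv:1906.04776.

\bibitem[Murtagh(1983)]{murtagh}
Murtagh, F. (1983). A survey of recent advances in hierarchical clustering algorithms. {\em Comput. J.\/} 26, 354--359.

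\bibitem[Penrose and Yukich(2001)]{py}
Penrose, M.~D. and J.~E. Yukich (2001). Central limit theorems for some graphs in computational geometry. {\em Ann. Appl. Probab.\/} 11, 1005--1041.

\bibitem[Rosenbaum(2005)]{rosenbaum}
Rosenbaum, P.~R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. {\em J. R. Stat. Soc. Ser. B\/} 67, 515--530.

\bibitem[Schilling(1986)]{schilling}
Schilling, M.~F. (1986). Multivariate two-sample tests based on nearest neighbors. {\em J. Amer. Statist. Assoc.\/} 81, 799--806.

\end{thebibliography}

\end{document}
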